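# Zero Loss without Learning: Sharp Length Limits for Tabular Shared-Target Regression on Top-*p* Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-Behavior Policy Optimization (CBPO) regresses sequence log-probabilities onto a target that does not depend on the sampler. Its consistency guarantee requires full support, while its training rollouts use top-$p$ truncation. We show that the guarantee does not extend to such rollouts, even when the policy is evaluated with the same truncation. We consider tabular autoregressive policies, population losses, rewards in $[0,1]$, and reward temperature $\beta$. Add a sampled-token KL penalty of any positive weight. At every on-policy stationary point, a sampled token followed by $L$ positions with enough rare-token mass has moved by at most $1/(\beta L)$ in log-probability. This holds for every reward function, and the constant is asymptotically exact. Without the penalty, suppose the reference nuclei are stable and the reward is settled $L$ tokens before the end. A proximal method then drives the CBPO loss to zero geometrically, while the decoded policy moves by at most $2/(\beta L)$ in total variation. In an example at CBPO's hyperparameters, decoded accuracy starts at 10% and stays below 10.1%, although the target policy reaches 94.3%.

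## 1 Introduction

Many methods for reinforcement learning from verifiable rewards fit the log-probability of a complete response to a reward-dependent target. CBPO (Cheng et al., 2026) uses one such target for demonstrations, fresh rollouts, and replayed rollouts, and needs no information about the sampler.

Cheng et al. prove that this regression identifies the KL-regularized optimum when the buffer has full support. They avoid top-$p$ truncation when estimating the normalizer, but collect training rollouts at $p=0.95$. Their bounds assign the omitted responses to an uncovered-mass term. One might expect this term to be removable for the decoded policy, since every response that it can produce is eligible for training.

The term cannot be removed. A token of probability $0.97$ is emitted with certainty under top-$0.95$ decoding. Moving its probability to $0.969$ or $0.971$ changes no rollout. Across 2,000 tokens, however, such changes shift the sequence log-probability by several nats. The policy can therefore fit the reward by adjusting its confidence after a decision, without changing the decision.

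We quantify this effect for tabular policies. With a sampled-token KL penalty, it occurs at **every on-policy stationary point**, provided enough later positions have rare-token mass (Theorem 1). For the **unpenalized CBPO loss**, proximal training converges to such a solution when nuclei are stable and the reward is settled early, with or without replay (Theorem 2). On truncated reference data, a **full-vocabulary KL penalty** only replaces the remaining length by the remaining truncated mass (Theorem 3). Finally, we locate the response length at which zero loss becomes compatible with no change in the decoded policy (Proposition 2). At CBPO's hyperparameters, it is 50 tokens.

## 2 Related Work

**Sequence-level regression.** Trajectory balance, A\*-PO, and CBPO regress on sequence log-probabilities (Malkin et al., 2022; Brantley et al., 2025; Cheng et al., 2026). Xu et al. (2026) solve the regression with a mean-reward baseline under full support. Cao et al. (2026) prove off-policy guarantees under coverage conditions. We describe the solutions when each step omits a small amount of probability.

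**Truncation and sampler mismatch.** Top-$p$ decoding is due to Holtzman et al. (2020), and its mismatch with untruncated scoring is known. DeepSeek-AI (2025) reuse the sampling mask during training. The closest analyses are those of Wang et al. (2026), who study the resulting entropy drift, and Li et al. (2026), who prove a floor on the gradient bias of bounded importance weights. Our bounds concern where regression ends, and they show that the learned change shrinks with response length. We know of no earlier bound of this kind. Razin et al. (2025) study a related movement of probability to unobserved responses in preference learning.

**Proof techniques.** Our first-order conditions have the form of the consumption-smoothing equation of Hall (1978), with token log-ratios in place of consumption. We combine them with maximum principles like those for electrical networks (Doyle and Snell, 1984).

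## 3 Preliminaries

We fix one prompt and omit it from the notation. A response $y$ has $H$ tokens from a finite vocabulary $\mathcal A$. Policies are *tabular*: each prefix $s$ has its own unrestricted next-token distribution. The reference $\pi_{\rm ref}$ has full support, and $r(y)\in[0,1]$. The reward is *settled by position $k$* if it depends only on $y_{\le k}$.

### 3.1 The Shared Regression Target

The objective $J(\pi)=\mathbb E_\pi r-\beta D_{\rm KL}(\pi\|\pi_{\rm ref})$ is maximized by $\pi^\star=\pi_{\rm ref}e^{r/\beta}/Z$. Fix any $\widehat Z\in[1,e^{1/\beta}]$. This includes $Z$ itself and every sample average of $e^{r/\beta}$. Define

$$
z(sa)=\log\frac{\pi(a\mid s)}{\pi_{\rm ref}(a\mid s)},\qquad
\Phi(s)=\sum_{h\le |s|}z(s_{\le h}),\qquad
g(y)=\frac{r(y)}\beta-\log\widehat Z .
$$

The residual is $e(y)=\Phi(y)-g(y)$, and the CBPO loss is $e(y)^2$. With $g_-=-\log\widehat Z$ and $g_+=g_-+1/\beta$, the interval $[g_-,g_+]$ contains zero and every value of $g$.

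### 3.2 Truncated Rollouts

Fix $p\in(0,1)$ and assume $|\mathcal A|\ge1/(1-p)$. Sort the tokens at a prefix by decreasing probability, with a fixed rule for ties. The *nucleus* is the shortest initial segment of mass at least $p$. It always omits a token. The *decoded policy* $T_p\pi$ renormalizes $\pi$ on its nucleus at every prefix.

A *buffer law* $q$ is a distribution over responses. Its *tree* consists of the prefixes with $q(s)>0$, and $N_s=\{a:q(a\mid s)>0\}$. We write $\pi|_N$ for $\pi$ renormalized on $N_s$ at every prefix of this tree.

The reference is *$\eta$-stable* if it passes the following test at every prefix of the tree of $T_p\pi_{\rm ref}$. Multiply each nucleus probability by any factor in $[e^{-\eta},e^{\eta}]$. The total must stay below one, and the nucleus must be unchanged after the other tokens are rescaled proportionally. A reference built from a fixed finite set of generic next-token distributions is $\eta$-stable with $\eta>0$ independent of $H$.

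## 4 Limits of Regression on Truncated Rollouts

We begin with all stationary points of a penalized loss, and then turn to the unpenalized CBPO loss. Appendix A contains the proofs.

### 4.1 Attenuation at Every Stationary Point

On a truncated buffer, the regression can have many exact solutions. A token-level KL penalty is a standard way to favor those near the reference. For $\lambda>0$, let

$$
F_q(\pi)=\mathbb E_{y\sim q}\Big[\ell(e(y))+\lambda\sum_{h=1}^H\psi\big(z(y_{\le h})\big)\Big].\tag{1}
$$

Here $\ell$ is any differentiable loss whose derivative has the sign of its argument. The penalty is $\psi(z)=z^2/2$ or $\psi(z)=e^{-z}-1+z$. These are the $k_2$ and $k_3$ estimators of Schulman (2020).

A policy is *stationary for $q$* if it is positive on the tree of $q$ and no feasible first-order change decreases $F_q$, with $q$ held fixed. This includes all local minimizers and all zeros of the softmax-logit gradient.

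Fix $\delta\in(0,1/3]$. We consider two regimes, each with a notion of an *open* prefix.

- **On-policy.** The buffer is $q=T_p\pi$. A prefix is open if the tokens of reference probability at most $(1-p)/2$ have total reference mass at least $\delta$. Openness then depends only on the reference.
- **General buffer.** A prefix is open if $\pi_{\rm ref}(N_s\mid s)\le1-\delta$. The law $q$ is arbitrary, except that every prefix with $|N_s|\ge2$ must be open.

**Theorem 1 (Attenuation).** Let $\pi$ be stationary for $q$ in either regime. Suppose every response in the support of $q$ has at least $L$ open prefixes among $y_{\le k},\dots,y_{\le H-1}$, and $\varepsilon:=1/(\beta L)<\delta$. Then, for every tree prefix with $|s|<k$ and all $a,b\in N_s$,

$$
|z(sa)|\le\varepsilon,\qquad |z(sa)-z(sb)|\le\varepsilon .
$$

In the on-policy regime, the laws of the first $k$ tokens under $T_p\pi$ and $\pi_{\rm ref}|_N$ differ by at most $\varepsilon$ in total variation.

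The bound does not depend on the reward, the loss $\ell$, the weight $\lambda$, or $k$. It requires no stability of the nuclei. It also holds when $\log\widehat Z$ is a free parameter fitted to stationarity, as in trajectory balance. In the general regime, it holds for every reweighting of the buffer that preserves its support.

Truncation is essential. With a fixed full-support buffer and $\widehat Z=Z$, any minimizer has $F_q(\pi)\le F_q(\pi^\star)=\ell(0)+O(\lambda)$. Minimizers therefore converge to $\pi^\star$ as $\lambda\to0$.

### 4.2 Exact Solution for the Squared Loss

**Proposition 1 (Equal sharing).** Let $\ell(u)=\psi(u)=u^2/2$, and suppose every $N_s$ omits a token. Define $z$ on the tree recursively by

$$
z(y_{\le h})=\frac{\mathbb E_q[g\mid y_{\le h}]-\Phi(y_{<h})}{H-h+1+\lambda}.\tag{2}
$$

If $\sum_{a\in N_s}\pi_{\rm ref}(a\mid s)e^{z(sa)}\le1$ at every prefix, then every minimizer of $F_q$ has these log-ratios. In particular, at position $h$,

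$$
z(sa)-z(sb)=\frac{\mathbb E_q[r\mid sa]-\mathbb E_q[r\mid sb]}{\beta\,(H-h+1+\lambda)}.\tag{3}
$$

Thus the advantage of a decision is shared equally between that decision and all later tokens. When the first token determines a binary reward, (3) equals $1/(\beta(L+1+\lambda))$ with $L=H-1$. Appendix A.3 shows that an on-policy stationary point attains this value, so the log-ratio bound in Theorem 1 is asymptotically exact.

### 4.3 Convergence without Learning

CBPO itself has no token-level penalty, so the optimizer selects among the exact solutions. We analyze a proximal method with a sampled-token trust region. Start from $\pi_0=\pi_{\rm ref}$, write $\nu_t=T_p\pi_t$, and set

$$
\pi_{t+1}\in\arg\min_\pi\ \mathbb E_{y\sim q_t}\Big[e(y)^2+\lambda_t\sum_{h=1}^H\log^2\frac{\pi(y_h\mid y_{<h})}{\pi_t(y_h\mid y_{<h})}\Big].\tag{4}
$$

Tokens outside the buffer are rescaled proportionally, and prefixes outside it are unchanged. The buffer $q_t$ is any mixture of $\nu_0,\dots,\nu_t$ with weight at least $1/(t+1)$ on $\nu_t$. This includes on-policy training, FIFO replay, and full replay.

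**Theorem 2 (Zero loss near the reference).** Suppose the reward is settled by position $H-L$, the reference is $\eta$-stable with $\eta\ge2/(\beta L)$, and $0<\lambda_t\le L/3$. Then, for every $t$:

1. The policy $\nu_t$ has the same tree as $\nu_0$.
2. Every response in this tree has CBPO loss at most $4^{-t}/\beta^2$.
3. Every token in this tree has $|z|\le2/(\beta L)$, and $\mathrm{TV}(\nu_t,\nu_0)\le2/(\beta L)$.

The decoded expected reward therefore never improves by more than $2/(\beta L)$, even with the exact normalizer.

### 4.4 A Full-Vocabulary Penalty

The penalties above involve only sampled tokens. Penalizing the entire next-token distribution weakens the effect but does not remove it.

**Theorem 3 (Full-vocabulary KL).** Let $p\ge4/5$ and $q=T_p\pi_{\rm ref}$. Replace the $h$th penalty term in (1) by $D_{\rm KL}(\pi_{\rm ref}(\cdot\mid y_{<h})\,\|\,\pi(\cdot\mid y_{<h}))$. Put $\delta_s=1-\pi_{\rm ref}(N_s\mid s)$, and suppose

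$$
\sum_{h>k}\delta_{y_{<h}}\ge\Gamma\ge5/\beta
$$

for every response in the support of $q$. For every $\lambda>0$ and every stationary point with finite penalty, the laws of the first $k$ tokens under $\pi|_N$ and $q$ differ by at most $1/(\beta\Gamma)$ in total variation.

### 4.5 The Length Threshold

The last result involves neither a penalty nor an optimizer. Call a binary-reward instance *nontrivial* if $T_p\pi_{\rm ref}$ produces both rewards. Call $\pi$ *inert* if $T_p\pi=T_p\pi_{\rm ref}$ and its CBPO loss is zero on every decoded response.

**Proposition 2 (Sharp threshold).** Let $p>1/2$.

1. If $2(H-1)\log(1/p)<1/\beta$, no nontrivial instance has an inert policy.
2. If $2(H-1)\log(1/p)>1/\beta$, some nontrivial instance has an inert policy with $\widehat Z=Z$.

## 5 An Example at CBPO's Hyperparameters

**Setup.** Take $p=0.95$, $\beta=0.2$, and $H=2048$, as in Cheng et al., and use the exact normalizer. The first token determines the reward. The reference gives probability $0.097$ to the correct token and $0.873$ to one incorrect token. At every later prefix, one token has probability $0.97$. At each step, the remaining mass $0.03$ is spread uniformly over the other tokens.

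This reference is $0.02$-stable, and every prefix is open with $\delta=0.03$. We apply the results with $k=1$, $L=2047$, and $\Gamma=61.41$.

| Policy | Decoded accuracy |
|---|---|
| Reference | 10.0% |
| KL-regularized optimum $\pi^\star$ | 94.3% |
| Any on-policy stationary point (Theorem 1) | below 10.1% |
| Any iterate of (4) (Theorem 2) | below 10.1% |
| Any stationary point in Theorem 3, on the reference nuclei | below 18.2% |

The third and fourth rows use the bounds on $|z|$. For the third row, that bound forces the first nucleus to have reference mass at least $pe^{-\varepsilon}$. The nucleus therefore contains both main tokens, and these two already have mass above $p$.

**Objective gap.** Here $J(\pi^\star)>0.545$, while every iterate of (4) has $J(\pi_t)<0.098$. The normalizer, sampling, and approximation errors in Theorem 1 of Cheng et al. are zero, and the optimization error tends to zero. Their uncovered-mass term must therefore account for almost the entire initial gap.

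**Renormalized scoring.** Scoring with the sampling mask removes this degree of freedom. Replace $\pi$ and $\pi_{\rm ref}$ in the loss by their renormalizations on the reference nuclei, and compute $Z$ under $T_p\pi_{\rm ref}$. Zero residual then says exactly that $\pi|_N\propto(T_p\pi_{\rm ref})e^{r/\beta}$, which has accuracy 94.3% here. This remedy is already in use (DeepSeek-AI, 2025).

## 6 Conclusion

The shared target does not depend on the sampler, but what the regression learns depends strongly on truncation. Omitted tokens let later positions absorb the reward. Under the stated conditions, a decision followed by $L$ such positions keeps only an $O(1/L)$ share of the reward scale, even when the training loss vanishes.

## 7 Limitations

We report no experiments. The results concern tabular policies and the stated penalties or optimizer. They do not describe AdamW on a transformer, and they do not contradict the empirical gains of Cheng et al. They also exclude population buffers containing untruncated reference responses, which the default CBPO-Offline, CBPO-OffPolicy, and CBPO-Unified use. Their scope is the data regime of CBPO-OnPolicy, replay of such rollouts, and truncated reference sampling.

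## Appendix A Theoretical Analysis

### A.1 First-order conditions

**Setting and notation.** All prefixes and children below belong to the tree of $q$. Let $\varphi=\psi'$. For both penalties, $\varphi$ is strictly increasing and concave, with

$$
\varphi(0)=0,\qquad 1-e^{-z}\le\varphi(z)\le z .
$$

Define

$$
U(s)=-\lambda^{-1}\,\mathbb E_q[\ell'(e(y))\mid s].
$$

This is a martingale under $q$. Every proper prefix therefore has a child with $U(sa)\ge U(s)$ and a child with $U(sa)\le U(s)$. At a complete response,

$$
U(y)\ge0\ \Rightarrow\ \Phi(y)\le g_+,\qquad U(y)\le0\ \Rightarrow\ \Phi(y)\ge g_- .\tag{5}
$$

We also use a bound for exponential tilts. If $P'\propto Pe^{f}$ and $\max f-\min f\le\varepsilon$, then

$$
D_{\rm KL}(P\|P')=\log\mathbb E_Pe^{f-\mathbb E_Pf}\le\tfrac12e^{\varepsilon}\operatorname{Var}_P(f).\tag{6}
$$

This follows from $e^u\le1+u+u^2e^{|u|}/2$.

**Lemma 1 (Stationarity).** In either regime, a stationary policy has multipliers $\mu_s\ge0$ such that

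$$
\varphi(z(sa))=U(sa)-\mu_s\frac{\pi(a\mid s)}{q(a\mid s)}\qquad(a\in N_s).\tag{7}
$$

Call $s$ *saturated* if $\mu_s>0$. At a saturated prefix:

- (a) Some child has $z\ge0$.
- (b) If $s$ is open, some child has $z\ge\delta$.
- (c) If $s$ is not open, then $\varphi(z(sa))=U(sa)-\mu_s$ and $\mu_s\le U(s)$.

**Proof.** For $a\in N_s$,

$$
\frac{\partial F_q}{\partial\pi(a\mid s)}=\frac{\lambda\,q(sa)}{\pi(a\mid s)}\big[\varphi(z(sa))-U(sa)\big].
$$

For $a\notin N_s$, the derivative is zero. Stationarity on the simplex means that tokens of positive probability share a derivative $c_s$, and all other derivatives are at least $c_s$. Since $N_s$ omits a token, $c_s\le0$. Moreover, $c_s<0$ forces $\pi(N_s\mid s)=1$. Writing $c_s=-\lambda q(s)\mu_s$ gives (7) and (a).

For (b), suppose every child has $z<\delta$. We claim that $\pi_{\rm ref}(N_s\mid s)\le1-\delta$. In the general regime, this is the definition of openness. In the on-policy regime, the nucleus has mass one, so each of its tokens has probability above $1-p$. Each therefore has reference probability above $(1-p)e^{-\delta}>(1-p)/2$, and openness gives the claim. Hence $1=\pi(N_s\mid s)<e^\delta(1-\delta)\le1$, a contradiction.

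For (c), either $q=T_p\pi$ or $|N_s|=1$. Since $\pi(N_s\mid s)=1$, both cases give $q(\cdot\mid s)=\pi(\cdot\mid s)$. Averaging (7) yields

$$
U(s)-\mu_s=\mathbb E_\pi\varphi(z)\ge\mathbb E_\pi[1-e^{-z}]=1-\pi_{\rm ref}(N_s\mid s)\ge0.\qquad\square
$$

### A.2 Maximum principles and the attenuation bound

Let $n(s)$ be the minimum, over buffer responses through $s$, of the number of open prefixes of lengths $|s|,\dots,H-1$. Under the assumptions of Theorem 1, $n(s)\ge L$ whenever $|s|\le k$.

**Lemma 2 (Extremal paths).**

- (i) If $0\le\xi\le\delta$ and $U(s)\ge\varphi(\xi)$, then $\Phi(s)+n(s)\xi\le g_+$.
- (ii) If $\xi\le0$ and $U(s)\le\varphi(\xi)$, then $\Phi(s)+n(s)\xi\ge g_-$.

**Proof.** For (i), we extend $s$ one token at a time while keeping $U\ge\varphi(\xi)$.

- At an unsaturated prefix, take the child with the largest $U$. By (7), it has $z\ge\xi$.
- At a saturated open prefix, take the child in Lemma 1(b). It has $z\ge\xi$ and $U\ge\varphi(z)\ge\varphi(\xi)$.
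- At any other saturated prefix, take the child with the largest $U$. By Lemma 1(c) it also has the largest $z$, which is nonnegative by Lemma 1(a).

The resulting response has $\Phi(y)\ge\Phi(s)+n(s)\xi$ and $U(y)\ge0$. Apply (5).

For (ii), always take the child with the smallest $U$. Every step has $\varphi(z)\le U\le\varphi(\xi)$, so $z\le\xi$. Thus $\Phi(y)\le\Phi(s)+n(s)\xi$ and $U(y)\le0$. Apply (5) again. $\square$

The lemma does not use $g_-\le0\le g_+$. If $\log\widehat Z$ is fitted to stationarity, then $U=0$ at the root. Both parts of the lemma with $\xi=0$ then give $g_-\le0\le g_+$. The following proof therefore also covers a fitted normalizer.

**Proof of Theorem 1.** Recall that $L\varepsilon=g_+-g_-$.

*Step 1: $U(s)\ge\varphi(-\varepsilon)$ for $|s|\le k$.* We first show that $\Phi\le g_+$ on the whole tree. This holds at the root, and a step with $z(sa)\le0$ preserves it. A step with $z(sa)>0$ has $U(sa)>0$ by (7), so Lemma 2(i) with $\xi=0$ gives $\Phi(sa)\le g_+$.

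Now suppose $U(s)<\varphi(-\varepsilon)$. Lemma 2(ii) applies with some $\xi<-\varepsilon$ and gives $\Phi(s)>g_-+L\varepsilon=g_+$, a contradiction.

*Step 2: $U(s)\le\varphi(\varepsilon)$ for $|s|\le k$.* If $U(s)>\varphi(\varepsilon)$, Lemma 2(i) applies with some $\xi\in(\varepsilon,\delta]$. Hence, for $|s|\le k$,

$$
U(s)>\varphi(\varepsilon)\quad\Longrightarrow\quad\Phi(s)<g_- .\tag{8}
$$

Writing $U^+=\max(U,0)$, we prove by induction on $|s|\le k$ that

$$
\Phi(s)-U(s)^+\ge g_--\varphi(\varepsilon).\tag{9}
$$

Together, (8) and (9) rule out $U(s)>\varphi(\varepsilon)$.

At the root, $\Phi=0\ge g_-$. So (8) gives $U\le\varphi(\varepsilon)$, and (9) follows.

Assume (9) at a prefix with $|s|<k$. This prefix cannot be both open and saturated. Otherwise, the child in Lemma 1(b) would have $U\ge\varphi(\delta)>\varphi(\varepsilon)$ and $\Phi\ge g_--\varphi(\varepsilon)+\delta>g_-$, contradicting (8). By Lemma 1, we therefore have

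$$
\varphi(z(sa))=U(sa)-\mu_s,\qquad 0\le\mu_s\le U(s)^+ .\tag{10}
$$

If a child has $U(sa)\le0$, then Lemma 2(ii) gives $\Phi(sa)\ge g_-$, which implies (9). If $U(sa)>0$, then

$$
z(sa)\ge\varphi(z(sa))\ge U(sa)-U(s)^+,
$$

so the left side of (9) does not decrease. This completes the induction, and shows that (10) holds whenever $|s|<k$.

*Step 3: token bounds.* Fix $|s|<k$ and let $\xi_a=\varphi^{-1}(U(sa))\in[-\varepsilon,\varepsilon]$. Take two children with $\xi_a\ge\xi_b$. If their values have the same sign or one is zero, then $\xi_a-\xi_b\le\varepsilon$. Otherwise, Lemma 2 gives

$$
\Phi(sa)+L\xi_a\le g_+,\qquad \Phi(sb)+L\xi_b\ge g_- .
$$

Since $\Phi(sa)\ge\Phi(sb)$ by (10), subtraction again gives $\xi_a-\xi_b\le\varepsilon$.

The function $\varphi^{-1}$ is increasing and convex, and $\mu_s\ge0$. Therefore (10) implies

$$
0\le z(sa)-z(sb)\le\xi_a-\xi_b\le\varepsilon,\qquad z(sa)\le\xi_a\le\varepsilon .
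$$

If $\mu_s=0$, every child has $z=\xi\ge-\varepsilon$. If $\mu_s>0$, some child has $z\ge0$, so every child again has $z\ge-\varepsilon$.

*Step 4: the joint law.* In the on-policy regime, $\pi_{\rm ref}|_N(a\mid s)\propto q(a\mid s)e^{-z(sa)}$. Since $\varphi'\ge e^{-\varepsilon}$ on $[-\varepsilon,\varepsilon]$, (10) gives

$$
\operatorname{Var}_q(z(sa)\mid s)\le e^{2\varepsilon}\operatorname{Var}_q(U(sa)\mid s).
$$

Apply (6), the chain rule for KL, and orthogonality of martingale increments. The KL divergence between the two laws of the first $k$ tokens is at most

$$
\tfrac12e^{3\varepsilon}\operatorname{Var}_q\big(U(y_{\le k})\big)\le\tfrac12e^{3\varepsilon}\sinh^2\varepsilon,
$$

because $\varphi(\varepsilon)-\varphi(-\varepsilon)\le2\sinh\varepsilon$. Pinsker's inequality bounds the total variation by $\frac12e^{3\varepsilon/2}\sinh\varepsilon$, which is at most $\varepsilon$ for $\varepsilon\le1/3$. $\square$

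### A.3 The exact solution and proximal training

**Proof of Proposition 1.** Write $z_h=z(y_{\le h})$ and $\mathbb E_h=\mathbb E_q[\,\cdot\mid y_{\le h}]$. The objective is a strictly convex quadratic in the log-ratios on the tree. Its unconstrained first-order conditions are $\lambda z_h=\mathbb E_h[g-\Phi(y)]$.

For $h<H$, the recursion (2) gives

$$
\mathbb E_hz_{h+1}=\frac{\mathbb E_hg-\Phi(y_{<h})-z_h}{H-h+\lambda}=z_h .
$$

At $h=H$, it gives $\lambda z_H=g-\Phi(y)$. The first-order conditions follow. By assumption this unconstrained minimizer is feasible, because any remaining mass can be placed on omitted tokens. Subtracting (2) for two siblings gives (3). $\square$

**Settled targets.** The proof applies to any target $g$ and any base policy. Suppose $g$ depends only on $y_{\le k}$, where $k=H-L$. Suppose also that an interval of length $R$ contains zero and all values of $g$.

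By (2), $\Phi(y_{\le h})$ is a convex combination of $\Phi(y_{<h})$ and $\mathbb E_hg$, so it stays in this interval. For $h\ge k$, the value $z_{h+1}$ does not depend on the new token and thus equals $z_h$. Consequently, throughout the tree,

$$
|z(sa)|\le\frac R{L+\lambda},\qquad |z(sa)-z(sb)|\le\frac R{L+\lambda},\qquad \Phi(y)-g(y)=-\lambda z_k.\tag{11}
$$

**Existence and tightness.** Suppose the reward is settled by position $H-L$ and the reference is $\varepsilon$-stable, where $\varepsilon=1/(\beta L)$. Each array of log-ratios in $[-\varepsilon,\varepsilon]$ on the reference tree defines a policy with the reference nuclei.

Map this array to the solution (2) whose buffer is that policy's decoded law. The map is continuous, and (11) shows that it sends the cube into itself. Brouwer's theorem gives a fixed point, which is an on-policy stationary point. In the example of Section 5, for any sufficiently large $H$, (3) shows that this point has $z(a)-z(b)=1/(\beta(L+1+\lambda))$ at the first position.

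**Proof of Theorem 2.** Put $\varepsilon=1/(\beta L)$ and $k=H-L$. Let $e_t$ be the residual of $\pi_t$ on the reference tree. Let $R_t$ be the length of the smallest interval containing zero and all values of $e_t$.

We prove three statements by induction: $e_t$ depends only on $y_{\le k}$, we have $R_t\le2^{-t}/\beta$, and each token log-ratio of $\pi_t$ on this tree has magnitude at most $\varepsilon\sum_{j<t}2^{-j}$. All three hold at $t=0$.

Assume they hold through round $t$. By stability, $\nu_0,\dots,\nu_t$ and $q_t$ all have the reference tree. Problem (4) is then the problem of Proposition 1 with base policy $\pi_t$ and target $-e_t$. By (11), its unconstrained solution $z^{(t)}$ satisfies $|z^{(t)}|\le2^{-t}\varepsilon$. The accumulated change is below $2\varepsilon\le\eta$, so stability makes this solution feasible. Furthermore, $e_{t+1}=-\lambda_tz^{(t)}_k$, so

$$
R_{t+1}\le\frac{2\lambda_t}{L+\lambda_t}R_t\le\frac{R_t}2 .
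$$

This completes the induction and proves every claim except the total-variation bound.

For that bound, note that $\nu_{t+1}(a\mid s)\propto\nu_t(a\mid s)e^{z^{(t)}(sa)}$. Let $D_h=z^{(t)}_h-\mathbb E_{q_t}[z^{(t)}_h\mid y_{<h}]$. Since $\nu_t\le(t+1)q_t$ and $z^{(t)}$ is a $q_t$-martingale,

$$
\mathbb E_{\nu_t}\sum_h\operatorname{Var}_{\nu_t}(z^{(t)}_h\mid y_{<h})
\le\mathbb E_{\nu_t}\sum_hD_h^2
\le(t+1)\operatorname{Var}_{q_t}(z_H^{(t)})
\le(t+1)4^{-t}\varepsilon^2 .
$$

By (6), (11), and Pinsker's inequality,

$$
\mathrm{TV}(\nu_t,\nu_{t+1})\le\tfrac12e^{\varepsilon/2}\sqrt{t+1}\;2^{-t}\varepsilon .
$$

Cauchy–Schwarz gives $\sum_{t\ge0}\sqrt{t+1}\,2^{-t}\le2\sqrt2$. The distances therefore sum to at most $\sqrt2e^{\varepsilon/2}\varepsilon$, which is at most $2\varepsilon$ when $\varepsilon\le1/2$. For $\varepsilon>1/2$, the claim is trivial. $\square$

### A.4 The full-vocabulary penalty

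**Proof of Theorem 3.** A finite penalty forces $\pi(\cdot\mid s)$ to have full support at every tree prefix. Setting the logit gradient to zero gives

$$
(1+U(s))\,\pi(a\mid s)=\pi_{\rm ref}(a\mid s)+q(a\mid s)U(sa),\tag{12}
$$

where the last term is zero for $a\notin N_s$. Put $m_s=1-\delta_s$, so that $q(a\mid s)=\pi_{\rm ref}(a\mid s)/m_s$ on $N_s$. An omitted token in (12) shows that $1+U(s)>0$. A nucleus token then shows that $U(sa)>-m_s$.

We may therefore define $w=\log(1+U)$ and $\Psi=\Phi-w$ on the whole tree. By (12),

$$
\Psi(sa)-\Psi(s)=\log\frac{1-\delta_se^{-w(sa)}}{1-\delta_s}.\tag{13}
$$

This increment has the sign of $w(sa)$. Its magnitude is at least $\delta_s(1-e^{-|w(sa)|})$, because the logarithm has slope at least one on $(0,1]$.

Let $\Gamma(s)$ be the minimum total truncated mass along a continuation of $s$. Follow children with the largest $U$ when $w(s)\ge0$, and children with the smallest $U$ when $w(s)\le0$. Summing (13) and applying (5) gives

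$$
\begin{aligned}
w(s)\ge0&\ \Rightarrow\ \Phi(s)+\Gamma(s)\big(1-e^{-w(s)}\big)\le g_+,\\
w(s)\le0&\ \Rightarrow\ \Phi(s)-\Gamma(s)\big(1-e^{w(s)}\big)\ge g_- .
\end{aligned}\tag{14}
$$

Put $\tau=1/(\beta\Gamma)\le1/5$ and $\bar w=-\log(1-\tau)$. At the root, (14) gives $|w|\le\bar w$, so $\Psi\ge g_--\bar w$.

This lower bound on $\Psi$ holds on the whole tree. By (13), $\Psi$ can decrease only on entering a prefix with $w<0$, and there (14) gives $\Psi\ge\Phi\ge g_-$.

If $|s|\le k$ and $w(s)>\bar w$, it follows that $\Phi(s)>g_-$. Also $\Gamma(s)(1-e^{-w(s)})>1/\beta$, which contradicts (14). The symmetric argument gives $\Psi\le g_++\bar w$ and excludes $w(s)<-\bar w$. Hence

$$
-\tau\le U(s)\le\frac\tau{1-\tau}\le\frac{5\tau}4\qquad(|s|\le k).
$$

Finally, (12) gives

$$
\pi|_N(a\mid s)=q(a\mid s)\,\frac{m_s+U(sa)}{m_s+U(s)} .
$$

For $|s|<k$, both terms of the fraction are at least $3/5$. Taylor's theorem for the logarithm bounds the conditional divergence $D_{\rm KL}(q\,\|\,\pi|_N)$ at $s$ by $\frac{25}{18}\operatorname{Var}_q(U(sa)\mid s)$. Summing over the first $k$ positions gives at most

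$$
\tfrac{25}{18}\operatorname{Var}_q\big(U(y_{\le k})\big)\le\tfrac{25}{18}\Big(\frac{9\tau}8\Big)^2<2\tau^2 .
$$

Pinsker's inequality completes the proof. $\square$

### A.5 The length threshold

**Proof of Proposition 2.** An inert policy has the reference nuclei on the decoded tree. Since the two decoded laws agree, every decoded response satisfies

$$
g(y)=\Phi(y)=\sum_{h=1}^H\log\frac{\pi(N_{y_{<h}}\mid y_{<h})}{\pi_{\rm ref}(N_{y_{<h}}\mid y_{<h})}.
$$

Each term has magnitude at most $\log(1/p)$, and the first term is common to all responses. Comparing a correct response with an incorrect one gives $1/\beta\le2(H-1)\log(1/p)$. This proves the first claim.

For the second claim, put $c=1/(2\beta(H-1))$. Then $c<\log(1/p)$, so we can choose $m$ with $p<m<me^c<1$.

Let the first token determine the reward. Give the single correct token reference probability $1/(1+e^{1/(2\beta)})$, which makes $\log Z=1/(2\beta)$. Spread the remaining mass over enough incorrect tokens that the correct one is the most likely. Its probability is below $1/2<p$, so the first nucleus contains both correct and incorrect tokens.

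At each later prefix, give one token reference probability $m$ after a correct first token, and $me^c$ after an incorrect one. Let $\pi$ keep the first distribution and exchange these two later probabilities.

All later nuclei are the same singletons under both policies, so $T_p\pi=T_p\pi_{\rm ref}$. Correct decoded responses have $\Phi=(H-1)c=1/(2\beta)=g$. Incorrect ones have $\Phi=-1/(2\beta)=g$. Thus $\pi$ is inert. $\square$
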